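# Precision Matrix Estimation with Nonnegative Partial Correlations in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the cost of computing the weighted $\ell_1$-penalized Gaussian maximum likelihood estimator over $p\times p$ M-matrices. Ying, Cardoso, Cai and Palomar proved that their projected Newton-like method converges to this estimator and, under strict complementarity, eventually finds its support. We give a randomized algorithm with nonasymptotic versions of both guarantees that needs no complementarity assumption. It reaches accuracy $\varepsilon$ in $\tilde O((\chi p)^\omega\log(1/\varepsilon))$ expected operations, where $\omega$ is the matrix multiplication exponent and $\chi$ is the largest variance inflation factor of the fitted model. The bound does not involve the largest eigenvalue of the covariance, which is of order $p$ for uniformly positively correlated data. For bounded $\chi$, the whole problem therefore costs polylogarithmically many gradient evaluations, and a smaller exponent would give faster multiplication of 0/1 matrices. A second bound shows that the cost is $O(p^{2.8}\log(1/\varepsilon))$ for every data set with at most $p$ samples at the usual penalty level. The main tool is a sampling inequality for the log-determinant that holds far from the minimizer.

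**Keywords:** M-matrix, MTP₂ distributions, Log-determinant program, Schur complement, Support identification, Fast matrix multiplication.

# 1 Introduction

A Gaussian vector has nonnegative partial correlations exactly when its precision matrix is an M-matrix. This property, called MTP₂, is a standard model of positive dependence in statistics and graph signal processing (Slawski and Hein, 2015; Egilmez et al., 2017; Lauritzen et al., 2019). Fitting the model means solving a log-determinant program with about $p^2/2$ sign constraints.

Ying et al. (2021) introduced the fast projected Newton-like method (FPN) for this program. Their Theorem 4.3 states that FPN decreases the objective monotonically, converges to the minimizer, and identifies its support after finitely many iterations. It assumes strict complementarity and a parameter chosen below the smallest nonzero entry of the unknown minimizer. The later version (Cai et al., 2023) drops strict complementarity for convergence, but keeps it for identification and for the asymptotic rate. Neither version bounds the total work.

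Bounds in terms of the condition number $\kappa$ are of limited use here. If all correlations exceed a positive constant, as with a market factor, then $\kappa$ is at least of order $p$. We show that this kind of ill-conditioning is harmless. The paper makes three contributions.

- We solve the problem in $\tilde O((\chi p)^\omega\log(1/\varepsilon))$ expected operations. The parameter $\chi$ never exceeds $\kappa$, and it can stay bounded while $\kappa$ grows linearly in $p$.
- We compute a constrained Newton-like step in $O(p^\omega)+\tilde O(\gamma p^{2+o(1)})$ expected operations, where $\gamma=1/(1-\rho)$ and $\rho$ is the largest penalized sample correlation. This gives a subcubic bound in terms of $\gamma$ alone.
- After initialization, the objective error contracts by an absolute constant per iteration. Each iterate gives a certified subset of the support, and this subset is the whole support after an explicit number of iterations. Neither assumption of FPN is needed.

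Section 2 states the problem and reviews earlier work. Section 3 describes the algorithm, Section 4 gives its guarantees, and Section 5 concludes. Appendix A contains the proofs.

**Notation:** $\mathcal M^p$ is the set of symmetric positive definite $p\times p$ matrices with nonpositive off-diagonal entries. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_1=\sum_{i,j}|X_{ij}|$, and $\|\Delta\|_C^2=\operatorname{tr}(C\Delta C\Delta)$. We fix $\omega\in(2,3]$ such that $p\times p$ matrices can be multiplied, and hence positive definite ones inverted, in $O(p^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025), and a recent preprint (OpenAI, 2026) would allow any $\omega>9/4$. We count exact real operations, including square roots and logarithms. The symbol $\tilde O$ hides powers of $\log(\gamma p)$, whose degree may depend on $\omega$.

# 2 Problem Formulation and Related Work

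## 2.1 Problem Formulation

Let $S$ be the sample covariance of $n$ observations, with positive diagonal. Let $\lambda_{ij}\ge0$ be symmetric penalty weights, and let $\mathcal E$ be a symmetric set of forbidden off-diagonal pairs. Put $G_{ii}=1$ and $G_{ij}=(S_{ij}-\lambda_{ij})/\sqrt{S_{ii}S_{jj}}$. After rescaling the variables, the problem of Ying et al. (2021) is

$$X^\star=\arg\min\{f(X):X\in\mathcal M^p,\ X_{ij}=0\text{ on }\mathcal E\},\qquad f(X)=-\log\det X+\langle G,X\rangle.\tag{1}$$

Let $\rho$ be the maximum of $0$ and the off-diagonal entries $G_{ij}$ with $(i,j)\notin\mathcal E$. We assume $\rho<1$, since otherwise $f$ is unbounded below. Define

$$\gamma=\frac1{1-\rho},\qquad \chi=\max_jX^\star_{jj},\qquad \mu=\min_{X^\star_{ij}\ne0}\frac{|X^\star_{ij}|}{\sqrt{X^\star_{ii}X^\star_{jj}}}.$$

The fitted covariance $\Sigma^\star=(X^\star)^{-1}$ has unit diagonal, so $X^\star_{jj}$ is the variance inflation factor of variable $j$. Let $\kappa$ be the condition number of $X^\star$ and $d$ the maximum degree of its graph.

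**Proposition 2.1.** *Problem (1) has a unique minimizer, and $X^\star_{ij}=0$ whenever $G_{ij}\le0$. Moreover:*

*(a) Every feasible $X$ satisfies $\operatorname{tr}X\le\gamma\langle G,X\rangle$ and $\operatorname{tr}X\le2\gamma(f(X)+p\log2\gamma)$. Also $\langle G,X^\star\rangle=p$.*

*(b) $\gamma/2\le\chi\le\min\{\kappa,\,1+\gamma d/2\}$.*

*(c) Suppose $\mathcal E=\emptyset$. If $G\succ0$, then $\chi\le\max_j[G^{-1}]_{jj}$. If all $G_{ij}\ge g>0$, then $\kappa\ge gp$.*

For example, suppose $\mathcal E=\emptyset$ and $G$ is the correlation matrix of a factor model whose idiosyncratic variances and correlations are all at least $1/4$. Then $\chi\le4$, while $\kappa\ge p/4$.

From now on we add all pairs with $G_{ij}\le0$ to $\mathcal E$ and set $G=0$ on $\mathcal E$. Thus $0\le G_{ij}\le1$.

## 2.2 Related Work

Block coordinate descent for (1) costs $O(p^4)$ per cycle (Slawski and Hein, 2015; Egilmez et al., 2017). Generic interior-point methods work with Newton matrices of order $p^2$. Gradient methods have cheap iterations, but their known iteration bounds are polynomial in the condition number (see, e.g., Banerjee et al., 2008). Proximal Newton methods (Tran-Dinh et al., 2015; Medvedovsky et al., 2023) must solve a large constrained quadratic program at every step. Faster methods exist when the thresholded covariance has special structure, such as a sparse Cholesky factor (Zhang et al., 2018) or many bridges (Wang et al., 2023). We know of no published bound of order $p^\omega$, up to logarithms, that allows both dense graphs and $\kappa$ of order $p$.

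Several of our ingredients have precedents.

- Recursion over Schur complements is used for sampling spanning trees (Harvey and Xu, 2016; Durfee et al., 2017).
- For quadratics, random coordinate sampling is known to reduce the effect of large eigenvalues (Lee and Sidford, 2013; Richtárik and Takáč, 2016). Multilevel preconditioning has a similar effect (Dereziński et al., 2024).
- The argument for Proposition 2.1(a) follows Slawski and Hein (2015) and Soloff et al. (2020).
- Our secondary initialization combines the algorithm of Cohen et al. (2019) with path following in the style of Dvurechensky and Nesterov (2018).
- Identifying active constraints through a computable error bound goes back to Facchinei et al. (1998).

The new ingredients are the nonlinear sampling inequality (Lemma 3.2) and the two recursions (Propositions 3.4 and 3.5).

# 3 Proposed Algorithm

The idea is that a random fraction $q$ of the variables supports about a fraction $q^2$ of the possible progress. Optimizing over those variables is a problem of the same type, with linear algebra cheaper by a factor $q^\omega$. Since $\omega>2$, the costs of the levels of the recursion decrease geometrically.

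## 3.1 Reducing to a Random Set of Variables

For $K\ge1$, call $F(X)=-\log\det X+\sum_{i,j}h_{ij}(X_{ij})$ a *$K$-objective* if each $h_{ij}=h_{ji}$ is convex, piecewise linear, and $K$-Lipschitz on its domain. The domain must be $\mathbb R$ for $i=j$ and a closed subinterval of $(-\infty,0]$ otherwise. Problem (1) has a 1-objective.

Given weights $w_j\ge1$ and a rate $q\in(0,1]$, put

$$q_j=\min(1,qw_j),\quad w'_j=\max(1,qw_j),\quad W=\operatorname{diag}(w),\quad W'=\operatorname{diag}(w').$$

Let $D,D'$ be diagonal matrices with mutually independent entries, where the $j$-th entry equals $1/q_j$ with probability $q_j$ and is $0$ otherwise. Let $U$ be the set of indices at which $D$ or $D'$ is nonzero. Suppose $\sum_jw_j\le m$. The expected number of $j\in U$ with $q_j<1$ is at most $2qm$, so the Chernoff bound gives

$$\Pr\Big[\sum_{j\in U}w'_j>7qm\Big]\le e^{-qm}.\tag{2}$$

At a point $X$ with $F(X)<\infty$, the *reduced problem* has starting point $B_U=([X^{-1}+W'^{-1}]_{UU})^{-1}$ and objective

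$$F_U(B_U+\Delta)=-\log\det(B_U+\Delta)+\operatorname{tr}(W'^{-1}\Delta)+\sum_{i,j\in U}h_{ij}(X_{ij}+\Delta_{ij}),$$

restricted to $\mathcal M^{|U|}$. We pad $\Delta$ with zeros when needed. Adding $W'^{-1}$ amounts to observing the sampled variables with independent noise. This makes the total weight shrink, even though heavy variables are always sampled.

**Lemma 3.1.** *We have $B_U\in\mathcal M^{|U|}$, $[B_U]_{jj}\le w'_j$, and $F(X+\Delta)-F(X)\le F_U(B_U+\Delta)-F_U(B_U)$.*

The next lemma gives a converse in expectation. It does not require $Z$ to be close to $X$.

**Lemma 3.2.** *Let $F$ be a $K$-objective that is finite at $X$ and $Z$. Suppose $[X^{-1}]_{jj}\le2K$ and $X_{jj}+Z_{jj}\le w_j$ for all $j$. Suppose also $\sum_jw_j\le m$ and $qm\ge L\ge1$. Put $\theta=(c_2KL^2)^{-4}$ and $t=\theta q^2$, where $c_2$ is a large absolute constant. Then there is a matrix $Z_U$, depending on $D,D'$, with $[Z_U]_{jj}\le2w'_j$ and*

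$$\mathbb E\,[F_U(Z_U)-F_U(B_U)]\le t\,(F(Z)-F(X))+O(Km^3e^{-L}).$$

*On the event in (2), $Z_U=B_U$.*

The hypothesis on $X^{-1}$ can be restored cheaply.

**Lemma 3.3.** *Let $F$ be a $K$-objective that is finite at $X$, where $X$ has order at most $m$ and $[X^{-1}]_{jj}\le6K$ for all $j$. With $O(\log2m)$ inversions, one can increase the diagonal of $X$ so that all $[X^{-1}]_{jj}\le2K$ and $F$ does not increase.*

## 3.2 The Recursive Procedure

Given a guess $\hat\chi\ge1$, set $m_0=\hat\chi p$, $K=2\lceil\log_2m_0\rceil+2$ and $L=\lceil c_3\log2m_0\rceil$, where $c_3$ is large and depends only on $\omega$. Take $\theta,t$ from Lemma 3.2, and define $q$ by $q^{\omega-2}=\theta/(10(196K)^\omega)$. Then $1/q$ and $1/t$ are polylogarithmic in $m_0$, and

$$(5/t)(196Kq)^\omega=\tfrac12,\qquad196Kq\le\tfrac12.\tag{3}$$

> **Algorithm 1: Reduce$(F,B,w)$**
>
> Set $m=\sum_jw_j$, $X=B$, and $F^+(X)=F(X)+\sum_j(X_{jj}-2w_j)_+$.
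> Set $T=\lceil4/t\rceil$ if $m>L/q$, and $T=\lceil48\cdot26^2(Km)^4\rceil$ otherwise.
> Repeat the following $T$ times, then return $X$.
>
> 1. Apply Lemma 3.3 to $X$ and $F^+$.
> 2. If $F(X)\le F(B)-24Km$, return $X$.
> 3. If $m>L/q$, sample $U$ with weights $X_{jj}+2w_j$ and form the reduced problem of $F^+$. If $0<\sum_{j\in U}w'_j\le196Kqm$, set $\Delta=\text{Reduce}(F^+_U,B_U,w'_U)-B_U$. Otherwise set $\Delta=0$.
> 4. If $m\le L/q$, let $\Delta$ minimize $F^+(X+\Delta)+12(Km)^2\|\Delta\|_F^2$ with the log-determinant linearized at $X$.
> 5. Replace $X$ by $X+\Delta/2$.

The root call is Reduce$(f,I,\hat\chi\mathbf 1)$, with $LT$ repetitions instead of $T$.

**Proposition 3.4.** *The root call takes $m_0^\omega\operatorname{polylog}(m_0)$ operations. Its output is feasible and satisfies $f(X)\le p$ and $[X^{-1}]_{jj}\le4K$. If $\hat\chi\ge\chi$, then $\mathbb Ef(X)-f(X^\star)$ is below any prescribed positive constant, for a suitable $c_3$.*

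## 3.3 Computing the Newton-like Step

A quadratic version of the recursion solves the constrained Newton subproblem.

**Proposition 3.5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\tilde f(X)=-\log\det X+\langle\tilde G,X\rangle$ attain its minimum $\tilde f^\star$ on the feasible set of (1). For feasible $X$, put $\bar\chi=p^{-1}\sum_jX_{jj}[X^{-1}]_{jj}$. In $O(p^\omega)+\bar\chi\,p^{2+o(1)}\operatorname{polylog}(2\bar\chi)$ expected operations, one can compute a feasible $\mathcal N(X)\succeq X/2$ that always satisfies*

$$\tilde f(X)-\tilde f(\mathcal N(X))\ge c_0\min\{1,\tilde f(X)-\tilde f^\star\}.\tag{4}$$

We say that $X$ *passes the test* if this step, applied to $f$, decreases $f$ by at most $c_0/60$. By (4), passing certifies $f(X)-f(X^\star)\le1/60$. The step also gives a second initialization, which is useful when a few variables make $\chi$ large.

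**Proposition 3.6.** *For any integer $1\le b\le p$, a point passing the test can be found at expected cost*

$$\tilde O\Big(bp^\omega+b^{3/2}p^2+\sqrt{p/b}\,\big(p^\omega+\gamma p^{2+o(1)}\big)\Big).\tag{5}$$

## 3.4 Identifying the Support

> **Algorithm 2**
>
> 1. Interleave two processes, giving each the same number of operations. The first runs Algorithm 1 for $\hat\chi=1,2,4,\dots$ and tests each output. The second is the procedure of Proposition 3.6. Let $X_0$ be the first point to pass the test.
> 2. For $k=0,1,\dots$, set $X_{k+1}=\mathcal N(X_k)$ and $\eta_k=2\sqrt{(f(X_k)-f(X_{k+1}))/c_0}$, and output
> $$\mathcal F_k=\Big\{(i,j):|[X_k]_{ij}|>\eta_k\sqrt{[X_k]_{ii}[X_k]_{jj}}\Big\}.$$

The algorithm does not need to know $\chi$, $\kappa$ or $\mu$.

# 4 Theoretical Results

## 4.1 Convergence Analysis

**Theorem 4.1.** *With probability one, Algorithm 2 generates feasible points satisfying (i) and (ii) below. Its cost is given by (iii).*

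*(i) The values $f(X_k)$ decrease monotonically, $f(X_k)-f(X^\star)\le(1-c_0)^k/60$, and $X_k\to X^\star$.*

*(ii) $\mathcal F_k\subseteq\operatorname{supp}(X^\star)$ for every $k$, with equality for all $k\ge k_\circ=O(\log(2/\mu))$.*

*(iii) The expected cost of computing $X_0$ is $\tilde O((\chi p)^\omega)$, and it is also bounded by (5). Each further iterate has expected cost $O(p^\omega)+\tilde O(\gamma p^{2+o(1)})$.*

Parts (i) and (ii) make the two conclusions of Theorem 4.3 of Ying et al. (2021) quantitative, and they assume only that the minimizer exists. Part (iii) gives the following totals.

**Corollary 4.2.** *Let $0<\varepsilon\le1/2$. The following bounds hold for the expected cost.*

*(a) Objective error $\varepsilon$ is reached in $\tilde O((\chi p)^\omega\log(1/\varepsilon))$ operations, and the exact support in $\tilde O((\chi p)^\omega\log(2/\mu))$ operations.*

*(b) If $\gamma\le p$, then $X_0$ costs $O(p^{2.71}+\gamma^{2/3}p^{2.46})$ for a suitable $b$.*

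*(c) Suppose $n\le p$ and $\lambda_{ij}\ge c\sqrt{S_{ii}S_{jj}/n}$ for a constant $c>0$. Then error $\varepsilon$ is reached in $O(p^{2.8}+p^{2.51}\log(1/\varepsilon))$ operations, whatever the data.*

## 4.2 Optimality of the Exponent

**Proposition 4.3.** *Multiplying two 0/1 matrices of order $\lfloor p/3\rfloor$ reduces, in $\tilde O(p^2)$ operations, to solving one instance of (1) with $\chi\le2$ to error $\varepsilon=p^{-O(1)}$.*

Thus any improvement of the exponent in Corollary 4.2(a) would carry over to this matrix product.

# 5 Conclusions

When the fitted variance inflation factors are bounded, the MTP₂ estimator can be computed at nearly the cost of one matrix inversion, whatever the condition number. Strict complementarity is unnecessary for identifying the support.

These are complexity results for a new algorithm in exact arithmetic, not a sharper analysis of FPN. The logarithmic factors are large, and we make no claim about practical speed. The identification time depends on $\mu$, which can be very small. We have not shown that $\chi$ can be replaced by $\gamma$ in Corollary 4.2(a).

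# A Proofs

We use the following standard facts about $X\in\mathcal M^p$.

- $X\preceq2\operatorname{diag}(X)$, because $x^\top(2\operatorname{diag}X-X)x\ge|x|^\top X|x|$.
- $\|X\|_1\le2\operatorname{tr}X$, because $\mathbf 1^\top X\mathbf 1\ge0$.
- $[X^{-1}]_{ij}\ge|X_{ij}|/(X_{ii}X_{jj})$, by the Neumann series.
- The Schur complement $([X^{-1}]_{UU})^{-1}$ is entrywise at most $X_{UU}$.

With $r=\|\Delta\|_{X^{-1}}$, we also use the standard bounds

$$\frac{r^2}{2+2r}\le-\log\det(X+\Delta)+\log\det X+\operatorname{tr}(X^{-1}\Delta)\le r^2.\tag{6}$$

The lower bound holds whenever $X,X+\Delta\succ0$. The upper bound holds when $\|X^{-1/2}\Delta X^{-1/2}\|\le1/2$.

## A.1 Proof of Proposition 2.1

For feasible $X$, we have $\langle G,X\rangle\ge\operatorname{tr}X-\rho\sum_{i\ne j}|X_{ij}|\ge(1-\rho)\operatorname{tr}X$. Applying $x/(2\gamma)-\log x\ge-\log2\gamma$ to the eigenvalues gives the second trace bound. So the sublevel sets are compact, and strict convexity gives a unique minimizer.

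The optimality conditions are $\Sigma^\star_{jj}=1$ and $\Sigma^\star_{ij}\ge G_{ij}$ off $\mathcal E$, with equality when $X^\star_{ij}<0$. They give $\langle G,X^\star\rangle=p$. If $X^\star_{ij}<0$, then $G_{ij}=\Sigma^\star_{ij}>0$.

Taking the Schur complement onto $\{i,j\}$ gives $X^\star_{ii}\ge1/(1-(\Sigma^\star_{ij})^2)$, hence $\chi\ge\gamma/2$. On an edge it also gives $|X^\star_{ij}|\le G_{ij}/(1-G_{ij}^2)$. Therefore

$$X^\star_{jj}=1+\sum_{i\ne j}|X^\star_{ij}|G_{ij}\le1+\gamma d/2.$$

Since $\lambda_{\min}(X^\star)\le1$, we have $\chi\le\kappa$.

For (c), let $z=X^\star e_j/X^\star_{jj}$. Every term of $z^\top(\Sigma^\star-G)z$ is nonnegative, since the terms involving index $j$ vanish. As $z_j=1$,

$$1/X^\star_{jj}=z^\top\Sigma^\star z\ge z^\top Gz\ge1/[G^{-1}]_{jj}.$$

Finally, if all $G_{ij}\ge g$, then $\lambda_{\max}(\Sigma^\star)\ge gp$, while $\lambda_{\min}(\Sigma^\star)\le1$. ∎

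## A.2 Proof of Lemma 3.1

Put $B=(X^{-1}+W'^{-1})^{-1}=W'-W'(X+W')^{-1}W'$. This is an M-matrix with $B\preceq W'$, and $B_U$ is its Schur complement onto $U$. This proves the first two claims.

Let $C_\sigma=X^{-1}+\sigma W'^{-1}$. For any symmetric $\Delta$ with $B+\Delta\succ0$, we have $C_\sigma^{-1}+\Delta\succeq B+\Delta$ for $\sigma\in[0,1]$. Differentiating $\operatorname{tr}(C_\sigma\Delta)-\log\det(I+C_\sigma\Delta)$ in $\sigma$ gives

$$-\log\frac{\det(B+\Delta)}{\det B}+\operatorname{tr}(W'^{-1}\Delta)=-\log\frac{\det(X+\Delta)}{\det X}+\int_0^1\operatorname{tr}\big(W'^{-1}\Delta(C_\sigma^{-1}+\Delta)^{-1}\Delta\big)\,d\sigma.\tag{7}$$

If $\Delta$ is supported on $U\times U$, then $B+\Delta\succ0$ is equivalent to $B_U+\Delta\succ0$, and the determinant ratios for $B$ and $B_U$ agree. The integral is nonnegative, which proves the last claim. ∎

## A.3 Proof of Lemma 3.2

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $Y_j$ be independent centered matrices with at most $m$ rows and columns. Suppose $\|Y_j\|\le\beta$, and suppose $\sum_j\mathbb EY_jY_j^\top$ and $\sum_j\mathbb EY_j^\top Y_j$ have norm at most $\beta^2$. Then for $L\ge1$, $\|\sum_jY_j\|\le2L\beta$ with probability at least $1-2me^{-L}$.

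Put $\Xi=D-I$ and $\Xi'=D'-I$. Let $r_j=1/q_j$ if $q_j<1$ and $r_j=0$ otherwise, and let $R=\operatorname{diag}(r)$. Then $|\Xi_{jj}|\le r_j$, $\mathbb E\,\Xi_{jj}^2\le r_j$, and $r_j\le1/(qw_j)$. For a square matrix $M$ with rows $M_j^\top$, define the seminorm

$$[\![M]\!]=\max\Big\{\|R^{1/2}M\|,\ \max_jr_j\|M_j\|\Big\}.$$

Note that $MM^\top\preceq\beta^2q^2W$ implies $[\![M]\!]\le\beta$.

**Lemma A.1.** *Let $A\succ0$ have $[A^{-1}]_{jj}\le s$ for all $j$, where $s\ge1$. Let $\alpha>0$ satisfy $\alpha\ge16sL^2[\![M]\!]^2$. Put $\delta_j=r_j\|M_j\|^2/\alpha$ and $A^+=A+D\operatorname{diag}(\delta)$. Then $D_{jj}\delta_j\le1/16$ and $\mathbb E\operatorname{tr}(A^+-A)=\operatorname{tr}(RMM^\top)/\alpha$. With probability at least $1-4me^{-L}$,*

$$\|(A^+)^{-1/2}\Xi M\|^2\le8L^2\alpha.$$

*Proof.* We have $r_j\delta_j\le1/(16sL^2)$, and the first two claims follow. Let $\hat A=A+\operatorname{diag}(\delta)$ and $a_j=\hat A^{-1/2}e_j$. Then $\|a_j\|^2\le s$ and $\sum_j\delta_ja_ja_j^\top\preceq I$.

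The terms of $\hat A^{-1/2}\Xi M=\sum_j\Xi_{jj}a_jM_j^\top$ have norm at most $\sqrt s\,[\![M]\!]\le\sqrt\alpha$. The two variance matrices are bounded by $\alpha\sum_j\delta_ja_ja_j^\top$ and $sM^\top RM$, both of norm at most $\alpha$. Bernstein's inequality gives $\|\hat A^{-1/2}\Xi M\|\le2L\sqrt\alpha$.

Similarly, it applies to $\sum_j\Xi_{jj}\delta_ja_ja_j^\top$ with $\beta=1/(4L)$ and gives $A^+\succeq\hat A/2$. The two bounds together prove the claim. ∎

We now prove Lemma 3.2. Keep $B$ from Section A.2 and put

$$V=Z-X,\quad P=X+tZ,\quad\Omega=P^{-1}+W^{-1}/q,\quad A=B+tV,\quad s=12K,\quad\tau=\theta^{1/4}.$$

The number $sL^2\tau=12/c_2$ is as small as we wish. Both $R$ and $W'^{-1}$ are at most $W^{-1}/q\preceq\Omega$. We will expand around the mean point $A$.

**Step 1: deterministic bounds.** Since $X+Z\preceq2W$, we have $B\succeq qX/3$. Hence $tX\preceq B/2$ and $A\succeq(B+tZ)/2$. Recall that

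$$x^\top Bx=\min_y\{y^\top Xy+(x-y)^\top W'(x-y)\}.$$

At the minimizing $y$, the inequality $2tZ\preceq W'$ gives $ty^\top Zy\le2tx^\top Zx+(x-y)^\top W'(x-y)$. Using this $y$ in the same formula with $P$ in place of $X$ shows that $(P^{-1}+W'^{-1})^{-1}\preceq2(B+tZ)\preceq4A$. Therefore

$$A^{-1}\preceq4\Omega,\qquad[A^{-1}]_{jj}\le4(2K+1)\le s.\tag{8}$$

From $-(X+Z)\preceq V\preceq X+Z$ we get $V(X+Z)^{-1}V\preceq X+Z$. So $VW^{-1}V\preceq2(X+Z)$, which is at most both $4W$ and $2P/t$. The second bound is equivalent to $VP^{-1}V\preceq2W/t$. Thus

$$VW^{-1}V\preceq4W,\qquad t^2V\Omega V\preceq(2t+4t^2/q)W\preceq3\theta q^2W.\tag{9}$$

**Step 2: concavity controls the variance.** Define

$$J=\log\det(X+tV)-(1-t)\log\det X-t\log\det Z,\qquad\nu=\frac{t^2}q\operatorname{tr}(W^{-1}V\Omega V).$$

For $x>0$ and $t\le1/4$, restricting the following integral to $[t,1/2]$ gives

$$\log(1-t+tx)-t\log x=\int_0^1\frac{(\min(t,\sigma)-t\sigma)(x-1)^2}{(1-\sigma+\sigma x)^2}\,d\sigma\ge\frac t4\cdot\frac{(x-1)^2}{(1+x)(1+tx)}.$$

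Summing over the eigenvalues of $X^{-1}Z$ yields

$$J\ge\tfrac t4\operatorname{tr}((X+Z)^{-1}VP^{-1}V)\ge\tfrac t8\operatorname{tr}(W^{-1}VP^{-1}V).$$

Since $P\preceq2W$, we have $\Omega\preceq3P^{-1}/q$. Hence

$$\nu\le24\theta J.\tag{10}$$

**Step 3: the sampling error is spectrally small.** Let $M_1=tV\Omega^{1/2}$, so that $[\![M_1]\!]^2\le3\tau^4$ by (9). Apply Lemma A.1 to $A,M_1,D'$ with $\alpha=\tau^3$, and call the result $A_1$. Outside the exceptional event,

$$\|A_1^{-1/2}\Xi'\,tV\Omega^{1/2}\|\le\sqrt{8L^2\tau^3}\le\tau/10.\tag{11}$$

Next let $M_2=tVD'A_1^{-1/2}=tVA_1^{-1/2}+tV\Xi'A_1^{-1/2}$. By (8) and (9), the first term has seminorm at most $\sqrt{12\theta}$. By (11), $R^{1/2}$ times the second term has norm at most $\tau/10$.

Row $i$ of the second term has norm at most $\|\sum_j\Xi'_{jj}\,tV_{ij}A^{-1/2}e_j\|$. Bernstein's inequality applies to this sum with

$$\beta^2=st^2\sum_jr_j^2V_{ij}^2\le4st^2w_i/q^2,$$

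where we used (9). So, with probability at least $1-2m^2e^{-L}$, $r_i$ times the row norm is at most $4L\sqrt s\,\theta$ for every $i$. On these events $[\![M_2]\!]\le\tau$.

Condition on $D'$ and apply Lemma A.1 to $A_1,M_2,D$ with $\alpha=\tau$. This gives $A_2\succeq A_1$ with $\|A_2^{-1/2}\Xi M_2\|\le1/10$ outside the exceptional event. We define $A_2$ by the same formula on all outcomes.

Let $N$ be the symmetric part of $tDVD'-tV=t\Xi VD'+tV\Xi'$. The last bound, (8) and (11) give

$$\|A_2^{-1/2}NA_2^{-1/2}\|\le1/10+\tau/5\le1/2.\tag{12}$$

Call an outcome *good* if all these estimates hold and the event in (2) does not occur. The other outcomes have total probability at most $11m^2e^{-L}$.

**Step 4: definition of $Z_U$.** Put $\Delta=tV+N+(A_2-A)$, so that $B+\Delta=A_2+N$. We have $[tV+N]_{ij}=\pi_{ij}V_{ij}$, where

$$\pi_{ij}=\tfrac t2(D_{ii}D'_{jj}+D_{jj}D'_{ii})\le\frac t{q_iq_j}\le1,\qquad\mathbb E\pi_{ij}=t.$$

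In particular, $\Delta$ is supported on $U\times U$. Let $Z_U=B_U+\Delta$ on good outcomes and $Z_U=B_U$ otherwise.

On good outcomes, $Z_U\succ0$ by (12). For $i\ne j$, the formula for $B$ and the identity $w'_j/w_j=q/q_j$ give

$$[B_U]_{ij}\le B_{ij}\le-\frac{w'_iw'_j|X_{ij}|}{4w_iw_j}=-\frac{q^2|X_{ij}|}{4q_iq_j}\le-\pi_{ij}|X_{ij}|\le-\Delta_{ij}.$$

So $Z_U$ is an M-matrix. Its diagonal entries are at most $w'_j+\theta w'_j+1/8\le2w'_j$.

**Step 5: the value of $Z_U$.** Put $Y=I-A^{1/2}A_2^{-1}A^{1/2}$. Then $0\preceq Y\prec I$, so $\|Y\|_F^2\le\operatorname{tr}Y\le\log\det A_2-\log\det A$. Also

$$\operatorname{tr}((A^{-1}-A_2^{-1})N)\le\tfrac12\|Y\|_F^2+\tfrac12\|N\|_{A^{-1}}^2.$$

Together with (6) and (12), this shows that on good outcomes

$$-\log\det(A_2+N)\le-\log\det A-\operatorname{tr}(A^{-1}N)+\tfrac32\|N\|_{A^{-1}}^2.$$

By convexity and the Lipschitz bound on the $h_{ij}$, on good outcomes $F_U(Z_U)-F_U(B_U)$ is therefore at most

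$$\begin{aligned}Q={}&-\log\frac{\det A}{\det B}+t\operatorname{tr}(W'^{-1}V)+\operatorname{tr}\big((W'^{-1}-A^{-1})N\big)+\sum_{i,j}\pi_{ij}\big(h_{ij}(Z_{ij})-h_{ij}(X_{ij})\big)\\&+\tfrac32\|N\|_{A^{-1}}^2+(K+1)\operatorname{tr}(A_2-A).\end{aligned}$$

By (7) with $\Delta=tV$, and by (8), the first two terms sum to at most $-t\log(\det Z/\det X)-J+4\nu$. The third term has mean zero. We have $\mathbb E\,\Xi A^{-1}\Xi\preceq sR$ and $\mathbb E\,D'A^{-1}D'\preceq(s+4)\Omega$. By independence of $D$ and $D'$,

$$\mathbb E\|N\|_{A^{-1}}^2\le s(s+4)\nu+4s\nu,\qquad\mathbb E\operatorname{tr}(A_2-A)\le\nu/\tau^3+(s+4)\nu/\tau.$$

The multiples of $\nu$ add up to $O(K\tau^{-3})\nu$. By (10) this is $O(K\tau)J$, which is at most $J$ for large $c_2$. Hence $\mathbb EQ\le t(F(Z)-F(X))$.

It remains to account for the outcomes that are not good. We always have $-\log(\det A/\det B)\ge-t\operatorname{tr}(B^{-1}V)$, $|N_{ij}|\le|V_{ij}|$, and $\|V\|_1\le2m$. So $Q\ge-O(Km)$ on every outcome. Replacing $Q$ by zero on the outcomes that are not good raises its mean by at most $O(Km^3e^{-L})$. ∎

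## A.4 Proof of Lemma 3.3

Initially $X\succeq\delta I$, where $\delta=1/(6Km)$. In round $i=0,1,\dots$, add $2^i\delta$ to $X_{jj}$ for every $j$ in $H_i=\{j:[X^{-1}]_{jj}>2K\}$.

The sets $H_i$ decrease. So before round $i$, the matrix $X$ dominates a positive diagonal matrix that equals $2^i\delta$ on $H_i$. The increment is thus at most $X$. Consequently $[X^{-1}]_{jj}\ge K$ on $H_i$ along the whole increment, and the derivative of $F$ along it is nonpositive. Finally, $j\in H_i$ implies $2K<1/(2^i\delta)$, that is, $2^i<3m$. ∎

## A.5 Proof of Proposition 3.4

**Invariants.** By (3), the total weight at least halves at each level, so the depth is at most $\log_2m_0$. Each level adds at most 2 to the Lipschitz constant. Hence all $F$ and $F^+$ that occur are $K$-objectives. Each call starts with $B_{jj}\le w_j$ and $[B^{-1}]_{jj}\le2K+1$. Step 5 at most doubles $X^{-1}$, because $X+\Delta\succ0$. By Lemmas 3.1 and 3.3, and by the analysis of Step 4 below, $F^+$ never increases. In particular, every output satisfies $F(X)\le F^+(X)\le F(B)$.

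Call $Z$ a *competitor* if $F(Z)<\infty$ and $Z_{jj}\le2w_j$ for all $j$. For a competitor, convexity gives $F(B)-F(Z)\le4K\|Z-B\|_1\le24Km$. So a return in Step 2 is at least as good as every competitor. If Step 2 does not return, then $F^+(X)-F(X)<24Km$, and hence $\operatorname{tr}X\le26Km$. The weights in Step 3 then sum to at most $28Km$.

**Progress.** We show by induction, starting from the deepest level, that a call at depth $\ell$ satisfies

$$\mathbb EF(X)-F(Z)\le\tfrac12(F(B)-F(Z))+\zeta_\ell\tag{13}$$

for every competitor $Z$, with errors $\zeta_\ell$ given below. This is immediate if $F(B)\le F(Z)$. Otherwise, let $y_i=F^+(X)-F(Z)$ after $i$ repetitions. After a return in Step 2, freeze $y_i$ at $F(X)-F(Z)\le0$.

Suppose first that $m\le L/q$, and put $\Lambda=24(Km)^2$. In Step 4 we have $X\succeq I/(2Km)$ and $\|\Delta\|_F\le6Km/\Lambda=1/(4Km)$. So $X+\Delta\succ0$, and by (6) the minimized model bounds $F^+(X+\Delta)$ from above. The function $-\log\det$ is $(26Km)^{-2}$-strongly convex on the segment from $X$ to $Z$. Testing the model at $\sigma(Z-X)$, with $\sigma=1/(\Lambda(26Km)^2)$, therefore gives $y_{i+1}\le(1-\sigma/2)y_i$. Since $T\ge2/\sigma$, (13) holds with no error term.

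Now suppose $m>L/q$. Combine Lemma 3.2, inequality (13) for the recursive call, Lemma 3.1, and convexity in Step 5. This gives

$$\mathbb E\,y_{i+1}\le(1-t/4)\,\mathbb E\,y_i+\zeta_{\ell+1}+\zeta_*,\qquad\zeta_*=O(K^4m_0^3e^{-L}).$$

Freezing preserves both recurrences, because the frozen value is at most $\min(0,y_i)$. So (13) holds with $\zeta_\ell=(4/t)(\zeta_{\ell+1}+\zeta_*)$.

A call at depth $\ell$ can occur only if $(196Kq)^\ell m_0\ge1$. By (3), this implies $(5/t)^\ell\le m_0^\omega$. Hence $\zeta_0\le m_0^6L^{O(1)}e^{-L}$. If $\hat\chi\ge\chi$, then $X^\star$ is a competitor at the root. The $LT$ repetitions there leave expected error at most $24Km_0e^{-L}+\zeta_0$, which is as small as required when $c_3$ is large.

**Cost.** At depth $\ell$ there are at most $L(5/t)^\ell$ calls, each on at most $(196Kq)^\ell m_0$ variables. Apart from its recursive calls, each performs polylogarithmically many matrix operations. By (3), depth $\ell$ costs $2^{-\ell}m_0^\omega\operatorname{polylog}(m_0)$. Summing over $\ell$ finishes the proof. ∎

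## A.6 Proof of Proposition 3.5

**Sparse representations.** We use two results on Laplacians of connected weighted graphs. Both algorithms run in time nearly linear in the number of edges and can be made to fail with probability at most $p^{-10}$.

- The Schur complement onto any vertex set $U$ can be approximated, within a constant spectral factor, by a Laplacian with $\tilde O(|U|)$ edges (Durfee et al., 2017, Theorem 2.2).
- A Laplacian can be approximated, within a constant spectral factor, by a Cholesky factorization with nearly linearly many nonzeros (Kyng and Sachdeva, 2016).

Both apply to an M-matrix $H$ given with a vector $u>0$ such that $Hu\ge0$. Indeed, $\operatorname{diag}(u)H\operatorname{diag}(u)$ is such a Laplacian with one vertex deleted. For $H=X$ we take $u=X^{-1}\mathbf 1$.

Say that $C\succ0$ is *represented* if we can apply it to a vector in nearly linear time, and we hold a pair $(H,u)$ with $H$ sparse and $H^{-1}$ within a fixed absolute factor of $C$.

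For each $j\in U$, attach a new vertex $j'$ by adding $w'_j(e_j-e_{j'})(e_j-e_{j'})^\top$ to $H$, and put $u_{j'}=u_j$. On the new vertices, the inverse of the enlarged matrix equals $[H^{-1}+W'^{-1}]_{UU}$. After rescaling by a constant, the two results therefore give a represented $C'$ with

$$[C+W'^{-1}]_{UU}\preceq C'\preceq c_1[C+W'^{-1}]_{UU},\tag{14}$$

where $c_1\ge1$ is an absolute constant.

**Lemma A.2.** *Let $C$ be represented, with $C\succeq W^{-1}$, $C_{jj}=O(1)$, $w_j\ge1$ and $\sum_jw_j\le2p$. Let $\psi(\Delta)=\langle g,\Delta\rangle+\frac12\|\Delta\|_C^2$ have minimum $-\delta$ on a box of symmetric matrices containing $0$. In $p^{2+o(1)}$ operations, one can find a feasible $\Delta$ with $\psi(\Delta)\le0$ and $\mathbb E\psi(\Delta)\le-\delta/2$.*

*Proof.* In this proof let $q=\exp(-(\log p)^{2/3})$. Let $s$ bound the diagonal of $C$ at all levels, and put $t=(q/(c_1(s+3)))^2$. If the total weight $m$ is at most $(\log p)^2/q$, then $C$ has condition number at most $sm^2$, and projected gradient descent suffices.

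Otherwise repeat the following $\lceil4/t\rceil$ times. Recenter the problem at the current point, sample $U$, and solve the problem on $U\times U$ recursively with $C'$ from (14). Accept the step only if $\psi$ decreases. Skip the call on the event in (2).

Let $V$ minimize the recentered problem, with value $-\delta$, and let $\Delta$ be the symmetric part of $tDVD'$. It is feasible because $t\le q^2$. With $\bar C=C+W'^{-1}$, we have $\mathbb ED\bar CD\preceq\bar C+(s+1)R\preceq(s+3)C/q$. By independence, $c_1^2\,\mathbb E\|\Delta\|_{\bar C}^2\le t\|V\|_C^2$. Therefore

$$\mathbb E\big[\langle g,\Delta\rangle+\tfrac12\|\Delta\|_{c_1\bar C}^2\big]\le t\psi(V)=-t\delta.$$

The optimal decrease on $U\times U$ with matrix $c_1\bar C$ thus has mean at least $t\delta$, and it never exceeds $\delta$. By (14), the recursive problem offers at least this decrease, and its objective majorizes $\psi$. Skipped calls and failures of (14) have probability at most $t/2$ for large $p$. By induction, each repetition multiplies the expected error by at most $1-t/4$.

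The total weight shrinks by a factor $7q$ per level. So the depth is $O((\log p)^{1/3})$, and $s=\exp(O((\log p)^{1/3}))$ by (14). Apart from its recursive call, a repetition costs $\tilde O(m^2)$. Depth $\ell$ therefore costs $(5/t)^{\ell+1}\tilde O((7q)^{2\ell}p^2)=p^{2+o(1)}$. The base cases add a factor $p^{o(1)}$. ∎

**The direction.** Rescale so that $\Sigma=X^{-1}$ has unit diagonal. Then $\operatorname{tr}X=\bar\chi p$. Put $w_j=\max(1,X_{jj}/\bar\chi)$, so that $\sum_jw_j\le2p$ and $W^{-1}\preceq2\bar\chi\Sigma$. As above, compute represented matrices $C_0,C_1$ with

$$\Sigma\preceq C_0\preceq c_1\Sigma,\qquad c_1(\Sigma+W^{-1})\preceq C_1\preceq c_1^2(\Sigma+W^{-1}).$$

Consider $\psi(\Delta)=\langle\nabla\tilde f(X),\Delta\rangle+\frac12\|\Delta\|_{C_0}^2$ under the entrywise constraints of (1) on $X+\Delta$. Let $-\delta$ be its minimum. In the norm $\|\cdot\|_{C_1}$, the function $\psi$ is 1-smooth and $\Omega(\bar\chi^{-2})$-strongly convex.

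Run accelerated proximal gradient in this norm, starting from $0$. Suppose each proximal problem is solved to error $\epsilon$. By Schmidt et al. (2011, Proposition 4), the error after $i$ iterations is

$$O(e^{-\Omega(i/\bar\chi)}\delta)+\bar\chi^{O(1)}\epsilon.$$

Take $\epsilon=\delta/(\bar\chi p)^c$ for a large constant $c$. Then the extrapolated points $Y$ satisfy $\|Y\|_{C_1}^2=O(\bar\chi^2\delta)$. The proximal problem at $Y$ has the form in Lemma A.2, and its error at $\Delta=0$ is at most $2\delta+\|Y\|_{C_1}^2$. By Markov's inequality, $O(\log\bar\chi p)$ applications of Lemma A.2 solve it to error $\epsilon$ with high probability. This requires no knowledge of $\delta$. So, within the stated cost, we minimize $\psi$ to any prescribed inverse polynomial relative error.

The result can be verified. We check $\Sigma\preceq C_0\preceq c_1\Sigma$ directly in $O(p^\omega)$ operations. In the Frobenius norm, $\psi$ is $(\bar\chi p)^{-2}$-strongly convex and $(c_1p)^2$-smooth. Minimizing the separable strong convexity minorant at $\Delta$ thus gives an upper bound on the error that is too large by at most a factor $(\bar\chi p)^{O(1)}$. We accept if this bound is at most $-\psi(\Delta)$, and otherwise start again. After $O(1)$ expected attempts we have certified $\psi(\Delta)\le-\delta/2$.

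**The step.** Put $\mathcal N(X)=X+\alpha\Delta$, where $\alpha=1/(2+2\|\Delta\|_{C_0})$. Then $\mathcal N(X)\succeq X/2$. Strong convexity gives $\|\Delta\|_{C_0}\le3\sqrt\delta$. By (6), $\tilde f$ decreases by at least $-\alpha\psi(\Delta)\ge\delta/(4+12\sqrt\delta)$.

Let $X+V$ minimize $\tilde f$, and put $r=\|V\|_\Sigma$ and $\sigma=1/(2c_1^2(1+r))$. The lower bound in (6) gives

$$\delta\ge-\psi(\sigma V)\ge\sigma\Big(\tilde f(X)-\tilde f^\star+\frac{r^2}{4+4r}\Big).$$

Treating $r\le1$ and $r>1$ separately, we get $\delta\ge\min\{1,\tilde f(X)-\tilde f^\star\}/(32c_1^2)$. This proves (4). ∎

## A.7 Proof of Proposition 3.6

**Starting point.** We use Theorem 3.2 of Cohen et al. (2019). Given $N$ vectors $z$ spanning $\mathbb R^p$, their algorithm finds $Y=\sum_zy_zzz^\top$ with $y\ge0$, $\sum_zy_z=p$, and $z^\top Y^{-1}z\le1+1/b$ for all $z$. It takes $O(b\log N)$ iterations, each of which evaluates these quadratic forms once.

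For each allowed pair, consider the planar sector $\{\alpha e_i-\beta e_j:\alpha,\beta\ge0\}$ with the inner product given by $G$. Divide it into $\Theta(\sqrt b)$ equal angles by unit vectors. Take all these vectors, together with $e_1,\dots,e_p$. Each iteration then costs $O(p^\omega+\sqrt b\,p^2)$. The output $Y$ is feasible, with $\langle G,Y\rangle=p$ and $[Y^{-1}]_{jj}\le2$.

Scaling by $\Sigma^\star\mathbf 1$ makes $X^\star$ diagonally dominant. So $X^\star$ is a sum of matrices $xx^\top$, with each $x$ in a sector or on a coordinate axis. In a sector, write $x=\alpha z+\beta z'$ with adjacent unit vectors $z,z'$ and $\alpha,\beta\ge0$. Then

$$xx^\top\preceq(\alpha+\beta)(\alpha zz^\top+\beta z'z'^\top),\qquad(\alpha+\beta)^2\le(1+O(1/b))\,x^\top Gx.$$

Since $\langle G,X^\star\rangle=p$, summing gives $\operatorname{tr}(Y^{-1}X^\star)\le p+O(p/b)$. Hence $f(Y)-f(X^\star)=\log\det(Y^{-1}X^\star)\le\Gamma$, where $1\le\Gamma=O(p/b)$.

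**Path following.** For $t\in[0,1]$, put

$$\ell(X)=\langle\nabla f(Y),Y-X\rangle,\qquad f_t(X)=f(X)-f(Y)+t\ell(X),\qquad\phi(t)=\min_Xf_t(X),$$

with the minimum taken over the feasible set. The function $\phi$ is concave and nonpositive, with $\phi(1)=0$ and $\phi(0)\ge-\Gamma$. So it is nondecreasing.

Let $a=1/(2\sqrt\Gamma)$ and $t_i=(1-a)^i$. Start at $Y$. In stage $i\ge1$, alternate Lemma 3.3, with $K=2$, and the step $\mathcal N$ for $f_{t_i}$. End the stage when a step gains less than $c_0/2$. By (4), the error is then below $1/2$, and a stage with initial error $e$ takes $O(1+e)$ steps.

Convexity gives $f(X)-f(Y)\ge-\ell(X)$. Thus $f_t(X)\le0$ with $t<1$ implies $\ell(X)\ge0$ and $f(X)\le f(Y)=O(p)$. The condition $f_t(X)\le0$ therefore persists as $t$ decreases. By Proposition 2.1(a), the minima are attained, and every step has $\bar\chi=\tilde O(\gamma)$.

Put $d_i=\phi(t_{i-1})-\phi(t_i)$. Stage 1 has initial error $d_1$. For the output $X$ of stage $i$, the affine function $t\mapsto f_t(X)$ is at least $\phi$ at $t_{i-1}$ and at most $\phi+1/2$ at $t_i$. Extrapolating to $t_{i+1}$ shows that stage $i+1$ has initial error at most $1+d_{i+1}-(1-a)d_i$. The initial errors of the first $M$ stages thus sum to at most $M+d_M+a\Gamma$.

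We have $\phi(t)-\phi(0)\le t\ell(X^\star)$ and $\ell(X^\star)\le3\|Y-X^\star\|_1\le12\gamma p$. Choose $M=O(\sqrt\Gamma\log2\gamma p)$ with $12\gamma p\,t_{M-1}\le1$. Then $d_M\le1$, and the output of stage $M$ has error at most $3/2$ for $f$. A constant number of further steps on $f$ produces a point that passes the test. The total number of steps is $\tilde O(\sqrt{p/b})$, which gives (5). ∎

## A.8 Proofs of Theorem 4.1 and Corollary 4.2

Let $e_k=f(X_k)-f(X^\star)$. Since $X_0$ passes the test, $e_0\le1/60$. By (4), $e_{k+1}\le(1-c_0)e_k$. Put $r=\|X_k-X^\star\|_{\Sigma^\star}$. Optimality of $X^\star$ and (6) give $r^2/(2+2r)\le e_k$. Hence $r\le1/5$ and $r\le\sqrt{2.4e_k}$. This proves (i).

By (4), $2\sqrt{e_k}\le\eta_k\le2\sqrt{e_k/c_0}$, so $r\le0.8\eta_k$. For all $i,j$,

$$|[X_k]_{ij}-X^\star_{ij}|\le r\sqrt{X^\star_{ii}X^\star_{jj}}.$$

In particular, $0.8X^\star_{ii}\le[X_k]_{ii}\le1.2X^\star_{ii}$. Consider the ratio $|[X_k]_{ij}|/\sqrt{[X_k]_{ii}[X_k]_{jj}}$. Off the support it is at most $r/0.8\le\eta_k$. On the support it is at least $(\mu-0.8\eta_k)/1.2$, which exceeds $\eta_k$ once $\eta_k<\mu/2$. This proves (ii).

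Choose $c_3$ so that the expected error in Proposition 3.4 is at most $c_0/6000$. By Markov's inequality, each run with $\hat\chi\ge\chi$ has error at most $c_0/60$ with probability at least $0.99$, and it then passes the test. Doubling $\hat\chi$ multiplies the cost by at most 8, apart from logarithms. So the expected total cost of the runs is $\tilde O((\chi p)^\omega)$. By Propositions 2.1(a) and 3.4, the tested points have $\bar\chi=O(K\gamma\log2\gamma)$. Since $\gamma\le2\chi$, the tests fit within the same bound. Interleaving at most doubles the cost of the faster process. Finally, $r\le1/5$ and $\operatorname{tr}X^\star\le\gamma p$ give $\bar\chi=O(\gamma)$ at every $X_k$. This proves (iii).

Part (a) of the corollary follows from the theorem and $\gamma\le2\chi$. For (b), take $\omega=2.372$ and $b=\min\{p,\lceil p^{1/3}+\gamma^{2/3}p^{0.083}\rceil\}$ in (5). For (c), the hypothesis gives $G_{ij}\le1-c/\sqrt n$ on allowed pairs, so $\gamma=O(\sqrt p)$. ∎

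## A.9 Proof of Proposition 4.3

The required product is a block of $A^2$, where $A$ is the adjacency matrix of a graph with three layers. Put $N=A+2(\mathbf 1\mathbf 1^\top-I)$ and $\eta=(6p)^{-3}$. Take $S=G=I+\eta N$, with no penalty and $\mathcal E=\emptyset$. Since $\|N\|\le3p$,

$$\|G^{-1}-I+\eta N-\eta^2N^2\|\le\eta^2/4.$$

The off-diagonal entries of $G^{-1}$ are therefore negative. So $X^\star=G^{-1}$ and $\chi\le2$. As in Section A.8, objective error $\eta^4/1000$ gives entrywise error at most $\eta^2/10$. Rounding recovers the integer matrix $N^2$, and $A^2$ follows in $O(p^2)$ further operations. ∎
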